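# What tests of causal mechanisms can detect when the mediator is continuous

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path analysis is often used to test the sharp null hypothesis that an exposure influences nobody's outcome along a given path. Contrasts based on information interventions were designed to supply such tests under intermediate confounding. We ask what these tests miss, and what every test must miss. For a continuous mediator and an unrestricted outcome regression, we determine the largest proportion of influenced individuals that a valid confidence bound can certify. If the mediator distribution is also unrestricted, this proportion is zero for every path: no test has power above its level, even in a randomized trial without covariates. If the mediator distribution is known or uniformly estimable, the proportion is the value of a coupling problem. In the basic model with binary exposure and outcome, the detectable consequences of the null are then exactly the vanishing of two indirect effects and two Clauser–Horne–Shimony–Holt inequalities. With more levels, every bipartite Bell inequality appears. We also solve the problem under a bound on overlap, obtaining a sharp detection threshold for normal data.

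## 1 Introduction

A claim about a causal mechanism is a claim about individuals. To say that an exposure acts through a mediator is to say that, for somebody, the exposure changes the mediator and this change alters the outcome. Miles (2023) made this the basis of the *sharp null criterion*, which requires a measure of mediation to vanish when no such individual exists. He showed that randomized interventional effects fail the criterion under intermediate confounding, where natural effects are not identified (Avin et al., 2005). Díaz (2024) formulated a sharp null for each of the four paths from exposure to outcome in that setting. He proposed to test these nulls with identified contrasts, built by altering the information sent along the edges of the graph.

The criterion concerns false positives. In this article we study the converse question: *against which data distributions can a path-specific sharp null be rejected by any valid test?* More generally, we ask how large a proportion of the population can be shown to be influenced through a path.

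The closest work on mechanisms studies what the population distribution implies, or tests a fixed effect measure. Kwon and Roth (2024) derive sharp testable implications of full mediation for a finitely supported mediator, which may be confounded. Levis and Bonvini (2026) give sharp bounds on natural path-specific effects. Yan et al. (2026) bound the fraction of individuals harmed through a mediator, using the marginal laws of nested counterfactuals. Miles and Chambaz (2021) construct optimal tests for a product of coefficients. Our question has a different answer from the identification question. A distribution can be incompatible with the null and yet impossible to distinguish from it at any sample size.

Shah and Peters (2020) established this phenomenon for conditional independence given a continuous variable, which essentially covers the paths that avoid the mediator. It does not cover the paths through the mediator, each of whose edges can be tested by permutation. We show that those paths are untestable too. We then find exactly what becomes testable under two kinds of knowledge about the mediator distribution. Our impossibility proofs combine purification (Dvoretzky et al., 1951; Lindenstrauss, 1966) with the observation that a sample without ties cannot separate a noisy regression from a rapidly varying one (Robins and Ritov, 1997; Barber, 2020).

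When the mediator distribution is known, the answer involves Bell inequalities (Clauser et al., 1969; Fine, 1982; Brunner et al., 2014). These are already known to give evidence of individual-level influence (Robins et al., 2015; Chaves et al., 2015). What is new here, to our knowledge, is that they arise from the null of no mediation, and that the resulting constraints exhaust what valid tests can detect.

We set up the model in §2 and define the target in §3. The general theorems are in §4. We evaluate them for a known mediator distribution in §5 and under an overlap bound in §6. In §7 we give an explicit confidence bound and treat discrete mediators with many levels, and §8 discusses limitations. Proofs are in the supplement.

## 2 Notation, data, and causal model

The data are $n$ independent copies of $X=(A,Z,M,Y)\sim\mathsf P$. The exposure $A\in\mathcal A$ and the intermediate confounder $Z\in\mathcal Z$ take finitely many values. The mediator $M$ is real, and the outcome lies in a closed set $\mathcal Y\subseteq[-\infty,\infty]$. We say that $Z$ is *absent* if $\mathcal Z$ has one element. There are no baseline covariates, so none of the difficulties below comes from covariate adjustment.

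Write $C=(A,Z)$, $\mathcal C=\mathcal A\times\mathcal Z$ and $g(c)=\mathsf P(C=c)$. Let $\mathsf F_c(\cdot\mid m)$ be the law of $Y$ given $C=c$ and $M=m$. A structural causal model (SCM), denoted by $\mathcal S$, is assumed to satisfy the following.

**A1 (Structural equations).** For measurable functions $f$ and mutually independent errors $U$,
$$A=f_A(U_A),\quad Z=f_Z(A,U_Z),\quad M=f_M(A,Z,U_M),\quad Y=f_Y(A,Z,M,U_Y).$$

**A2 (Overlap and densities).** For every $c$, $g(c)>0$ and $M$ given $C=c$ has a Lebesgue density $p_c$. The set $\{p_c>0\}$ does not depend on $c$. The pair $(M,Y)$ has a density with respect to the product of Lebesgue measure and some probability measure $\nu$ on $\mathcal Y$.

The last condition is automatic when $\mathcal Y$ is finite. We also consider adding one of two assumptions on $p=(p_c)_{c\in\mathcal C}$.

**A3 (Bounded divergence).** For a given $\kappa<\infty$, $\mathrm{KL}(p_c\,\|\,p_{c'})\le\kappa$ for all $c,c'$.

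**A4 (Known or estimable mediator distribution).** The vector $p$ belongs to a given set $\mathcal G$ that is totally bounded in $L^1$.

Here KL is the Kullback–Leibler divergence, and TV will denote total variation distance. Assumption A4 covers a known $p$, as in model-X inference (Candès et al., 2018). It also covers Hölder balls of densities on a bounded interval.

## 3 Measuring the prevalence of path-specific influence

Let $Z(a)$, $M(c)$ and $Y(c,m)$ be the counterfactuals defined by A1. For $\bar a\in\mathcal A^4$, put
$$Y(\bar a)=Y\big(a_1,Z(a_2),M(a_4,Z(a_3))\big).$$
The coordinate $a_j$ is the exposure value sent along path $P_j$, where
$$P_1:A\to Y,\qquad P_2:A\to Z\to Y,\qquad P_3:A\to Z\to M\to Y,\qquad P_4:A\to M\to Y.$$

**Definition 1 (Prevalence of influence).** For a set $J$ of ordered pairs of elements of $\mathcal A^4$, let
$$\rho_J(\mathcal S)=\Pr\{Y(\bar a)<Y(\bar a')\text{ for some }(\bar a,\bar a')\in J\}.$$
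We use the subscript $j$ when $J$ consists of all pairs that differ only in coordinate $j$.

The hypothesis $\rho_j=0$ is the sharp null of Díaz (2024) for $P_j$. Keeping only the pairs with $a_j>a_j'$ gives the hypothesis that influence along $P_j$ is nondecreasing for everyone. The pairs $((a,a,a',a'),(a,a,a'',a''))$ give the sharp mediational null of Miles (2023).

**Property (Validity).** Fix $\alpha\in(0,1)$ and a model, that is, a set of SCMs. A test $\phi(X_1,\dots,X_n)\in[0,1]$ of $\rho_J\le t$ is *valid* if $\mathsf E_{\mathcal S}\phi\le\alpha$ for every $\mathcal S$ in the model with $\rho_J(\mathcal S)\le t$. A lower confidence bound $\hat\rho$ is *valid* if $\Pr_{\mathcal S}\{\hat\rho>\rho_J(\mathcal S)\}\le\alpha$ for every $\mathcal S$ in the model.

Existing tests are built from the *crossed laws*
$$\mathsf H_{c,c'}=\int\mathsf F_{c'}(\cdot\mid m)\,p_c(m)\,dm.$$
The crossed law $\mathsf H_{c,c'}$ is the law of $Y(c',M(c))$, the outcome when $c$ is sent to the mediator and $c'$ to the outcome. Every path-specific counterfactual distribution identified by Díaz (2024) is a mixture of crossed laws, with weights determined by $g$. The null, however, constrains all values of $c'$ for the same individual at once. We therefore work with the *response profiles*
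$$L_c=\big(Y(c',M(c))\big)_{c'\in\mathcal C}\in\mathcal L=\mathcal Y^{\mathcal C}.$$
They determine the nested counterfactuals through
$$Y(\bar a)=L_{(a_4,Z(a_3))}\big(a_1,Z(a_2)\big).\tag{1}$$

## 4 The limits of tests of mechanisms

We begin with no assumptions beyond A1 and A2.

**Theorem 1 (No test has power).** Suppose that all pairs in $J$ agree in $(a_1,a_2)$, or that all agree in $(a_3,a_4)$. In the model A1–A2, every valid test of $\rho_J=0$ satisfies $\mathsf E_{\mathsf P}\phi\le\alpha$, for every $n$ and every $\mathsf P$ satisfying A2. In particular, this holds for the sharp null of each of the four paths.

Thus no distribution can be distinguished from the SCMs in which the mediator transmits nothing, or from those in which it transmits everything. The second statement is a version of the theorem of Shah and Peters (2020). The first holds even when both edges $A\to M$ and $M\to Y$ are evident in the data. Theorem 1 does not contradict the validity of Wald tests under convergence conditions on nuisance estimators. It shows that their power depends on restricting the model.

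To describe what A3 and A4 add, we list the ways of filling in the unobserved parts of the response profiles.

**Definition 2 (Completion).** A *completion* of $\mathsf P$ is a triple $(q,\pi,\Lambda)$ such that:

- for each $c$, $q_c$ is a law of $(M,L)\in\mathbb R\times\mathcal L$ under which $(M,L(c))$ is distributed as $(M,Y)$ given $C=c$;
- $\pi$ is a law of $(Z(a))_a$ whose marginals are the laws of $Z$ given $A=a$;
- $\Lambda$ is a law of $(L_c)_c$ whose marginals are the laws of $L$ under the $q_c$.

Its *cost* is the probability under $\pi\otimes\Lambda$ of the event in Definition 1, with $Y(\bar a)$ computed by (1).

**Definition 3 (Certifiable prevalence).** Let $\rho_J^\kappa(\mathsf P)$ be the infimum of the cost over completions with $\mathrm{KL}(q_c\,\|\,q_{c'})\le\kappa$ for all $c,c'$. Let $\rho_J^\star(\mathsf P)$ be the infimum over completions of the form
$$q_c(dm,d\ell)=p_c(m)\,K(d\ell\mid m)\,dm,\tag{2}$$
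with the same kernel $K$ for all $c$. We call these completions *admissible* under A3 and A4, respectively.

In (2), $K(\cdot\mid m)$ is any coupling of the laws $\mathsf F_c(\cdot\mid m)$, $c\in\mathcal C$. A completion need not come from an SCM with observed law $\mathsf P$, because $\Lambda$ is not required to arise from a single error $U_Y$ independent of $U_M$. Our main result says that a finite sample cannot exploit this requirement, and that it can exploit everything else.

**Theorem 2 (Exact limit of valid inference).** Consider either the model A1–A3 with $\underline\rho=\rho_J^\kappa$, or the model A1, A2, A4 with $\underline\rho=\rho_J^\star$. Let $J$ be arbitrary.

1. For every observed law $\mathsf P$ in the model, the infimum defining $\underline\rho(\mathsf P)$ is attained.
2. For every such $\mathsf P$, every $n$ and every $t\ge\underline\rho(\mathsf P)$, each valid test of $\rho_J\le t$ has power at most $\alpha$ at $\mathsf P$. Each valid lower bound satisfies $\Pr_{\mathsf P}\{\hat\rho>\underline\rho(\mathsf P)\}\le\alpha$.
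3. There are lower bounds $\hat\rho_n$, valid for every $n$, such that $\hat\rho_n\to\underline\rho(\mathsf P)$ in probability for every $\mathsf P$ in the model.

This gives a dichotomy for the sharp null. If $\underline\rho(\mathsf P)=0$, no valid test has power above $\alpha$ at any sample size. If $\underline\rho(\mathsf P)>0$, the test that rejects when $\hat\rho_n>0$ has power tending to one. In the second case we say that the influence is *detectable*.

**Remark 1.** The value $\rho_J^\star$ does not depend on $\mathcal G$. In the limit, knowing the mediator distribution exactly certifies no more than knowing that it lies in a Hölder ball.

## 5 Path analysis with a known mediator distribution

### 5.1 Binary exposure and outcome

Given densities $p_0,p_1$ and regression functions $\mu_0,\mu_1$ with values in $[0,1]$, let $\delta=p_1-p_0$. Let $\delta^+$ and $\delta^-$ be its positive and negative parts, and put $\Delta=\int\delta^+$. Define
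$$\psi_a=\int\mu_a\delta,\qquad \gamma_\pm=\int\delta^\pm|\mu_0-\mu_1|+\int\delta^\mp|\mu_0+\mu_1-1|-\Delta,$$
and
$$\gamma=\max(0,\gamma_+,\gamma_-),\qquad R=\tfrac12\max(|\psi_0+\psi_1|,\gamma)+\tfrac12\max(|\psi_0-\psi_1|,\gamma).$$

**Theorem 3 (Closed form).** Let $A$ and $Y$ be binary.

1. If $Z$ is absent and $\mu_a(m)=\mathsf E(Y\mid A=a,M=m)$, then $\rho_4^\star=R$.
2. Suppose that $Z$ is binary and that $(M,Y)$ is independent of $A$ given $Z$ under $\mathsf P$. Compute $R$ from the densities of $M$ given $Z=z$ and from $\mu_z(m)=\mathsf E(Y\mid Z=z,M=m)$. Then
$$\rho_3^\star=|\mathsf P(Z=1\mid A=1)-\mathsf P(Z=1\mid A=0)|\,R.$$

In part 1, $\psi_0$ and $\psi_1$ are the pure and total natural indirect effects. Part 2 is the simplest model with a recanting witness. By Theorem 2, mediation in part 1 is undetectable if and only if
$$\psi_0=\psi_1=0,\qquad\gamma_+\le0,\qquad\gamma_-\le0.$$

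The two equalities are what the crossed laws reveal. To recognize the inequalities, suppose that $\Delta>0$. Let $e_a=2\mu_a-1$, and let $\mathsf E_\pm$ denote expectation under the density $\delta^\pm/\Delta$. Then $\gamma_+\le0$ says that
$$\mathsf E_+(\tau e_0)-\mathsf E_+(\tau e_1)+\mathsf E_-(\tau e_0)+\mathsf E_-(\tau e_1)\le2$$
for every function $\tau:\mathbb R\to\{-1,1\}$. This is the inequality of Clauser et al. (1969). It also matters when the indirect effects are nonzero, since $R>\max(|\psi_0|,|\psi_1|)$ exactly when $\gamma>\big||\psi_0|-|\psi_1|\big|$.

**Example 1 (A false null that cannot be rejected).** Let $Z$ be absent. Let $M$ range over four unit intervals, labelled by the sign pairs $(s_0(m),s_1(m))\in\{-1,1\}^2$. For $0<\Delta<1$ and $0<v\le1$, put
$$p_a=\tfrac14\{1+(2a-1)\Delta s_0s_1\},\qquad\mu_a=\tfrac12(1+vs_a).$$
All four crossed laws are Bernoulli$(1/2)$, so every contrast between them vanishes.

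Nevertheless, every SCM with this observed law has mediation. Conditioning on $U_M$ gives
$$\rho_4\ge\mathsf E\max_a|\mu_a(M(1))-\mu_a(M(0))|\ge v\Delta,$$
because $M(0)$ and $M(1)$ lie in different intervals with probability at least $\Delta$.

Theorem 3 gives $\rho_4^\star=\Delta\max(2v-1,0)$. For $v\le1/2$, the null is false but no valid test can detect this. For $v>1/2$, it can be rejected with power tending to one. The threshold corresponds to the classical success probability $3/4$ in the parity-oblivious coding game of Spekkens et al. (2009).

### 5.2 General exposures and outcomes

Crossed laws suffice when exposure and mediator do not interact, in the following broad sense.

**Proposition 1.** Let $Z$ be absent and $A$ binary. Suppose that $\mathsf F_{1-a}(\cdot\mid m)=\int N(\cdot\mid y)\,\mathsf F_a(dy\mid m)$ for some $a$ and some Markov kernel $N$ that does not depend on $m$. Then $\rho_4^\star=\mathrm{TV}(\mathsf H_{0,a},\mathsf H_{1,a})$.

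This covers the additive model $Y=h_1(A)+h_2(M)+U_Y$. Without such a condition, the problem contains every bipartite Bell scenario.

Recall that a *behavior* is a conditional mass function $\omega(o,y\mid x,a)$ for two finite outputs given two settings. We take both settings in $\mathcal A$, which loses nothing because settings can be repeated. The behavior is *non-signalling* if the marginal of $o$ does not depend on $a$ and the marginal of $y$ does not depend on $x$. It is *local* if there are random functions $O$ and $L$, on one probability space, such that $(O(x),L(a))\sim\omega(\cdot\mid x,a)$ for all $x,a$. Bell inequalities are the linear inequalities that define the polytope of local behaviors.

**Theorem 4 (Every Bell inequality occurs).** For each non-signalling behavior $\omega$, the construction in §S1.5 gives a law $\mathsf P_\omega$ that satisfies A2, has $Z$ absent, and has the following properties.

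1. The crossed law $\mathsf H_{x,a}$ does not depend on $x$.
2. Influence through $P_4$ is detectable under A4 if and only if $\omega$ is not local.

In this construction, vanishing indirect contrasts correspond to non-signalling, and undetectability corresponds to locality. Each $\mathsf P_\omega$ is generated by an ordinary SCM. A violated inequality shows that information travels along the path, although no crossed law changes.

## 6 Path analysis under a bound on overlap

An analyst who will not model the mediator distribution may still be willing to bound how much it differs between arms. Theorem 2 shows how tight that bound must be.

**Theorem 5 (Detection thresholds).** Let $Z$ be absent and $A$ binary, and let $\mathsf P$ belong to the model A1–A3.

1. Let $\mathsf P_a$ be the law of $(M,Y)$ given $A=a$. Influence through $P_1$ is detectable if and only if $\max_a\mathrm{KL}(\mathsf P_a\,\|\,\mathsf P_{1-a})>\kappa$.
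2. Suppose that each $\mathsf P_a$ is nondegenerate bivariate normal with correlation $r_a$, and that $M$ has the same variance in both arms. Put $\kappa_0=\mathrm{KL}(p_0\,\|\,p_1)$ and $r^2=\max(r_0^2,r_1^2)$. Influence through $P_4$ is detectable if and only if
$$\kappa<\frac{\kappa_0}{1-r^2}.$$

Normality in part 2 describes the true distribution, while the test must be valid throughout A1–A3. For example, take the classical linear mediation model with a within-arm correlation of $0.3$ between mediator and outcome. Since $1/(1-0.09)<1.1$, a bound $\kappa$ that exceeds the true divergence by ten percent leaves every valid test powerless, at every sample size.

## 7 Explicit confidence bounds and discrete mediators

The bound in Theorem 2 is obtained by inverting a confidence set for $\mathsf P$. The new inequalities in Theorem 3 can be tested more simply, with a weighted mean.

**Proposition 2.** In the setting of Theorem 3(1), suppose that $g$ and $p$ are known, with $|\delta|\le\Gamma g(a)p_a$ for $a=0,1$. Fix a sign and a measurable function $\tau:\mathbb R\to[-1,1]$, and put
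$$T_\pm=\tau(M)\,\big(Y-\tfrac12\big)\,\frac{(1-A)|\delta(M)|\mp A\,\delta(M)}{g(A)\,p_A(M)}.$$
Then
$$\frac1n\sum_{i=1}^nT_{\pm,i}-\Delta-\Gamma\sqrt{\frac{\log(1/\alpha)}{2n}}$$
is a valid lower bound for $\rho_4$. If $\tau$ is the sign of $|\delta|e_0\mp\delta e_1$, the bound converges to $\gamma_\pm$ at rate $n^{-1/2}$.

The sign and $\tau$ may be learned on a separate sample by any method. Errors in that step affect power but not validity.

Our impossibility results use the absence of ties in $M$. The estimators of Díaz (2024) are developed for discrete mediators, so we record how the limit persists when ties are rare.

**Proposition 3.** Let $\mathcal Y$ be finite. Replace the density conditions in A2 by the condition that $M$ takes finitely many values, with known probabilities $0<p_c(m)\le\eta$. Define $\rho_J^\star$ using counting measure. Then every valid lower bound satisfies, for all $t>0$,
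$$\Pr_{\mathsf P}\{\hat\rho>\rho_J^\star(\mathsf P)+t\}\le\alpha+\frac{n^2\eta}{2}+\frac{|\mathcal C|\sqrt{|\mathcal L|\eta}}{2t}.$$

For a mediator with $k$ levels of comparable probability, the limit thus holds approximately as long as $n$ is small relative to $\sqrt k$.

## 8 Discussion

Three sets of distributions should be kept apart in path analysis: those that refute a sharp null, those against which it can be rejected, and those with a nonzero indirect contrast. Example 1 shows that all three can differ. Theorem 2 determines the second set for every path. It also applies to monotonicity hypotheses and to several paths at once.

The SCMs that defeat a test have outcome regressions that vary rapidly in the mediator. A quantitative smoothness assumption on that regression would exclude them and could permit stronger conclusions. Our results identify which conclusions require an assumption beyond A3 or A4.

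We have taken $A$ and $Z$ to be discrete and have omitted baseline covariates. We have also not given an efficient algorithm or a convergence rate for the general bound in Theorem 2. The exact limit with a continuous intermediate confounder remains open.

# Supplement

## S1 Proofs of results in the paper

Lemmas 1–3 are stated and proved in §S2. Throughout, $\bar q=|\mathcal C|^{-1}\sum_cq_c$ and $\bar p=|\mathcal C|^{-1}\sum_cp_c$.

### S1.1 Theorem 1

We construct a completion of cost zero, with $\pi$ arbitrary.

Suppose first that the pairs in $J$ agree in $(a_1,a_2)$. Under $q_c$, draw the coordinates $L(c')$ independently from the laws of $Y$ given $C=c'$. Then draw $M$ from its law given $C=c$ and $Y=L(c)$. The law of $L$ does not depend on $c$, so we can choose $\Lambda$ to make all the $L_c$ equal. By (1), $Y(\bar a)$ then depends only on $(a_1,a_2)$, and the cost is zero.

Suppose instead that the pairs agree in $(a_3,a_4)$. Under $q_c$, draw $(M,Y)$ from its law given $C=c$, and set every coordinate of $L$ equal to $Y$. For any $\Lambda$, $Y(\bar a)$ depends only on $(a_3,a_4)$, and the cost is zero.

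In either case, put $q_c^\eta=(1-\eta)q_c+\eta\bar q$ for $0<\eta<1$. These laws are mutually absolutely continuous. They still have equal $L$-marginals in the first case and constant profiles in the second. They therefore give a zero-cost completion of the law $\mathsf P^\eta$ under which $C\sim g$ and $(M,Y)$ given $C=c$ is distributed as $(M,L(c))$ under $q_c^\eta$.

We have $\mathrm{TV}(\mathsf P,\mathsf P^\eta)\le\eta$. The law $\mathsf P^\eta$ satisfies A2, because in both constructions $(M,L(c))$ has a density with respect to $dm\times\nu$ under every $q_{c'}$. Lemma 2 and validity give $\mathsf E_{\mathsf P^\eta}\phi\le\alpha$. Hence $\mathsf E_{\mathsf P}\phi\le\alpha+n\eta$, and we let $\eta\to0$. ∎

### S1.2 Theorem 2

Part 1 is contained in Lemma 3.

For part 2, take an admissible completion of cost $\underline\rho(\mathsf P)$. Its laws $q_c$ are mutually absolutely continuous. Under A3 this is because the divergences are finite, and under A4 it follows from (2) and A2. For every $\epsilon>0$, Lemma 2 gives an SCM $\mathcal S$ in the model with $\rho_J(\mathcal S)\le t$ and
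$$\mathsf E_{\mathsf P}\phi\le\mathsf E_{\mathcal S}\phi+\epsilon\le\alpha+\epsilon.$$
For a valid lower bound, apply this with $t=\underline\rho(\mathsf P)$ to the valid test $\mathbf 1\{\hat\rho>t\}$.

For part 3, choose continuous functions $h_1,h_2,\ldots$ from the sample space to $[0,1]$ such that
$$d(\mathsf P,\mathsf Q)=\sum_i2^{-i}\Big|\int h_i\,d(\mathsf P-\mathsf Q)\Big|$$
metrizes weak convergence. Such functions exist on every separable metric space. The empirical law $\mathsf P_n$ satisfies $\mathsf E\,d(\mathsf P_n,\mathsf P)\le1/(2\sqrt n)$. With $\epsilon_n=n^{-1/4}/(2\alpha)$, Markov's inequality shows that the event $E_n=\{d(\mathsf P_n,\mathsf P)<\epsilon_n\}$ has probability at least $1-\alpha n^{-1/4}$. Define
$$\hat\rho_n=\inf\{\underline\rho(\mathsf Q):\mathsf Q\text{ is an observed law in the model},\ d(\mathsf P_n,\mathsf Q)<\epsilon_n\},$$
with $\inf\emptyset=1$. This function of the data is upper semicontinuous, hence measurable.

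On $E_n$ we have $\hat\rho_n\le\underline\rho(\mathsf P)$. By Lemma 1, $\underline\rho(\mathsf P)\le\rho_J(\mathcal S)$ for every $\mathcal S$ with observed law $\mathsf P$. This proves validity. Also on $E_n$, every $\mathsf Q$ in the infimum is within $2\epsilon_n$ of $\mathsf P$. By Lemma 3, for each $\epsilon>0$ and all large $n$, this implies $\hat\rho_n\ge\underline\rho(\mathsf P)-\epsilon$. Consistency follows. ∎

### S1.3 Theorem 3

In part 1 the cost is $\Lambda(L_0\ne L_1)$. For fixed $K$, its minimum over $\Lambda$ is the total variation distance
$$\tfrac12\sum_\ell|\xi(\ell)|,\qquad\xi(\ell)=\int K(\ell\mid m)\,\delta(m)\,dm.$$
A coupling of two Bernoulli laws with means $\mu_0(m)$ and $\mu_1(m)$ is determined by the probability $u(m)$ that its coordinates disagree. The possible values are exactly
$$|\mu_0-\mu_1|\le u\le1-|\mu_0+\mu_1-1|.$$
Consequently $t=\int u\delta$ ranges over the interval $[\gamma_+,-\gamma_-]$, and the smallest possible value of $|t|$ is $\gamma$. Since $\int\delta=0$,
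$$2\xi(1,1)=\psi_0+\psi_1-t,\qquad2\xi(0,0)=-\psi_0-\psi_1-t,$$
$$2\xi(1,0)=\psi_0-\psi_1+t,\qquad2\xi(0,1)=\psi_1-\psi_0+t.$$
The identity $|x-t|+|x+t|=2\max(|x|,|t|)$ now gives
$$\tfrac12\sum_\ell|\xi(\ell)|=\tfrac12\max(|\psi_0+\psi_1|,|t|)+\tfrac12\max(|\psi_0-\psi_1|,|t|).$$
This is nondecreasing in $|t|$, so its minimum is $R$.

For part 2, note that if $Z(0)\ne Z(1)$ then $Z(a_2)$ and $Z(a_3)$ each run through both values. By (1), the cost is
$$\pi\{Z(0)\ne Z(1)\}\;\Lambda\{L_{(a,0)}\ne L_{(a,1)}\text{ for some }a\}.$$
The minimum of the first factor is the stated absolute difference. The second factor is at least $R$, by part 1 applied to the coordinates $(0,0)$ and $(0,1)$ of $L_{(0,0)}$ and $L_{(0,1)}$. To attain $R$, take the optimum from part 1 and let $L_{(a,z)}(a',z')$ be free of $a$ and $a'$. This completion is admissible because $p_{(a,z)}$ and $\mathsf F_{(a,z)}$ do not depend on $a$. ∎

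### S1.4 Proposition 1

As in §S1.3, $\rho_4^\star$ is the minimum over $K$ of the total variation distance between the laws of $L$ under $q_0$ and $q_1$. The coordinate $L(a)$ has laws $\mathsf H_{0,a}$ and $\mathsf H_{1,a}$, which gives the lower bound. For equality, let $K$ draw $L(a)$ from $\mathsf F_a(\cdot\mid m)$ and then $L(1-a)$ from $N(\cdot\mid L(a))$. The second step uses the same kernel under $q_0$ and $q_1$, so it does not increase the distance. ∎

### S1.5 Theorem 4

Write $\omega(o\mid x)$ and $\omega(y\mid a)$ for the marginals of $\omega$. Assign disjoint unit intervals $I_{x,o}$ to the pairs with $\omega(o\mid x)>0$. Define $\mathsf P_\omega$ by taking $A$ uniform and
$$p_x^0=\sum_o\omega(o\mid x)\mathbf 1_{I_{x,o}},\qquad p_x=\tfrac12p_x^0+\frac1{2|\mathcal A|}\sum_{x'}p_{x'}^0,$$
$$\mathsf F_a(y\mid m)=\frac{\omega(o,y\mid x,a)}{\omega(o\mid x)}\quad\text{for }m\in I_{x,o}.$$
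Assumption A2 holds. Since $\int\mathsf F_a(y\mid m)p_x^0(m)\,dm=\omega(y\mid a)$ for every $x$, part 1 follows.

By Theorem 2(1), $\rho_4^\star=0$ if and only if some coupling kernel $K$ makes $\int K(\cdot\mid m)p_x(m)\,dm$ free of $x$. This is equivalent to the same condition with $p_x^0$ in place of $p_x$.

If $\omega$ is local, let $K(\cdot\mid m)$ on $I_{x,o}$ be the law of $L$ given $O(x)=o$. Its marginals are the $\mathsf F_a(\cdot\mid m)$, and its average under $p_x^0$ is the law of $L$ for every $x$. Hence $\rho_4^\star=0$.

Conversely, suppose that such a $K$ exists, with common average $\lambda$. Draw $L\sim\lambda$. Given $L=\ell$, draw the $O(x)$ independently with
$$\Pr\{O(x)=o\mid L=\ell\}=\frac1{\lambda(\ell)}\int_{I_{x,o}}K(\ell\mid m)\,p_x^0(m)\,dm.$$
Multiplying by $\lambda(\ell)$ and summing over $\ell$ with $\ell(a)=y$ gives $\Pr\{O(x)=o,L(a)=y\}=\omega(o,y\mid x,a)$. So $\omega$ is local. Part 2 now follows from Theorem 2. ∎

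### S1.6 Theorem 5

By Theorem 2, influence is undetectable if and only if some admissible completion has cost zero.

For $P_1$, the cost is zero if and only if $L(0)=L(1)$ almost surely under both $q_0$ and $q_1$. In that case $q_a$ must be the law of $(M,(Y,Y))$ given $A=a$. The divergences between these laws are those between $\mathsf P_0$ and $\mathsf P_1$, which proves part 1.

For $P_4$, the cost can be made zero if and only if $L$ has the same law under $q_0$ and $q_1$. Relabel the arms so that $|r_0|\le|r_1|$. Let $m_a$ and $\sigma^2$ be the mean and variance of $M$ given $A=a$, so that $\kappa_0=(m_0-m_1)^2/(2\sigma^2)$.

Suppose that an admissible completion has cost zero, and put $V=(M,L(1))^\top$. Under $q_1$, $V$ has the normal law $\mathsf P_1$, with covariance matrix $\Sigma$. Under $q_0$ its coordinates are marginally normal, and its mean is shifted by $b=(m_0-m_1,0)^\top$. Apply the variational inequality $\mathrm{KL}(q_0\,\|\,q_1)\ge\mathsf E_{q_0}h-\log\mathsf E_{q_1}e^h$ with $h=b^\top\Sigma^{-1}V$. This gives
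$$\kappa\ge\tfrac12b^\top\Sigma^{-1}b=\frac{\kappa_0}{1-r^2}.$$

For the converse, let $(N_M,N_1)$ be standard bivariate normal with correlation $r_1$, and let $N$ be an independent standard normal variable. Put $\theta=r_0/r_1$, with $\theta=0$ if $r_1=0$, and set $N_0=\theta N_1+\sqrt{1-\theta^2}\,N$. Let $q_a$ be the law of
$$M=m_a+\sigma N_M,\qquad L(a')=\mathsf E(Y\mid A=a')+\mathrm{sd}(Y\mid A=a')\,N_{a'},\quad a'=0,1.$$
Then $(M,L(a))\sim\mathsf P_a$ under $q_a$, and the law of $L$ does not depend on $a$. The law of $N_0$ given $(M,N_1)$ does not depend on $a$ either. Both divergences between $q_0$ and $q_1$ therefore equal the divergence between the two normal laws of $(M,N_1)$, which is $\kappa_0/(1-r^2)$. So this zero-cost completion is admissible whenever $\kappa\ge\kappa_0/(1-r^2)$. ∎

### S1.7 Proposition 2

We have $|T_\pm|\le\Gamma/2$ and
$$\mathsf ET_\pm=\tfrac12\int\tau\,(|\delta|e_0\mp\delta e_1)\le\tfrac12\int\big||\delta|e_0\mp\delta e_1\big|=\gamma_\pm+\Delta,$$
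with equality for the stated $\tau$. Theorem 3 and Lemma 1 give $\gamma_\pm\le R\le\rho_4$. Hoeffding's inequality proves both claims. ∎

### S1.8 Proposition 3

Take an optimal $(K,\pi,\Lambda)$, which exists by finite-dimensional compactness. Draw $\beta(m)\sim K(\cdot\mid m)$ independently for each level $m$. Put $\lambda_c=\sum_mp_c(m)K(\cdot\mid m)$, and let $\lambda_c^\beta$ be the law of $\beta(M)$ when $\beta$ is held fixed and $M\sim p_c$.

The random variable $\lambda_c^\beta(\ell)$ has mean $\lambda_c(\ell)$ and variance at most $\eta\lambda_c(\ell)$. By the Cauchy–Schwarz inequality, $D_\beta=\sum_c\mathrm{TV}(\lambda_c^\beta,\lambda_c)$ satisfies
$$\mathsf ED_\beta\le\tfrac12|\mathcal C|\sqrt{|\mathcal L|\eta}.$$

For fixed $\beta$, define an SCM $\mathcal S_\beta$ as follows. Draw $(L_c)_c\sim\Lambda$, and couple each $L_c$ maximally with some $L_c'\sim\lambda_c^\beta$. Draw $M(c)$ from $p_c$ conditioned on $\beta(M)=L_c'$. Independently, draw $(Z(a))_a\sim\pi$ and draw $A$ from its observed law. Set $Y(c,m)=\beta(m)(c)$. The response profiles of this SCM are the $L_c'$, so $\rho_J(\mathcal S_\beta)\le\rho_J^\star(\mathsf P)+D_\beta$.

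Averaged over $\beta$, the law of the sample agrees with $\mathsf P^n$ on the event that $M_1,\dots,M_n$ are distinct. That event fails with probability at most $n^2\eta/2$. Validity at each $\mathcal S_\beta$ with $D_\beta\le t$ gives
$$\Pr_{\mathsf P}\{\hat\rho>\rho_J^\star(\mathsf P)+t\}\le n^2\eta/2+\alpha+\Pr(D_\beta>t).$$
Markov's inequality completes the proof. ∎

## S2 Auxiliary results

**Lemma 1.** Every SCM $\mathcal S$ gives a completion of its observed law that has the form (2) and cost $\rho_J(\mathcal S)$. For this completion, $\mathrm{KL}(q_c\,\|\,q_{c'})=\mathrm{KL}(p_c\,\|\,p_{c'})$.

*Proof.* Let $q_c$, $\pi$ and $\Lambda$ be the laws of $(M(c),L_c)$, $(Z(a))_a$ and $(L_c)_c$. They form a completion because $C$ is independent of $(U_M,U_Y)$ and $A$ is independent of $U_Z$. Independence of $U_M$ and $U_Y$ gives (2), with $K(\cdot\mid m)$ the law of $(Y(c',m))_{c'}$. The equality of divergences follows from (2). Finally, $U_Z$ is independent of $(U_M,U_Y)$, so the cost is $\rho_J(\mathcal S)$ by (1). ∎

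The next lemma is the main step. It encodes the response profile in the fine detail of the mediator value. We use Bauer's maximum principle: a continuous affine function on a nonempty compact convex subset of a locally convex Hausdorff space attains its maximum at an extreme point (Aliprantis and Border, 2006).

**Lemma 2.** Let $\mathsf P$ satisfy A2, and let $(q,\pi,\Lambda)$ be a completion whose laws $q_c$ are mutually absolutely continuous. For every $n$, every test $\phi$ and every $\epsilon>0$, there is an SCM $\mathcal S$ satisfying A1 and A2, with mediator densities $\tilde p$, such that:

1. $\mathsf E_{\mathcal S}\phi\ge\mathsf E_{\mathsf P}\phi-\epsilon$;
2. $\rho_J(\mathcal S)$ is at most the cost of the completion;
3. $\mathrm{KL}(\tilde p_c\,\|\,\tilde p_{c'})\le\mathrm{KL}(q_c\,\|\,q_{c'})$ for all $c,c'$, and $\tilde p=p$ if $q$ has the form (2).

*Proof.* **Step 1: rounding the outcome.** Partition $[-\infty,\infty]$ into finitely many intervals, and write $[y]$ for the interval containing $y$. Let $\mathcal I$ be the set of these intervals that have positive $\nu$-measure. Put $\nu_I=\nu(\cdot\mid I)$ for $I\in\mathcal I$.

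Let $\mathsf P'$ be obtained from $\mathsf P$ by replacing $Y$ with a draw from $\nu_{[Y]}$. Its density is the $\nu$-average over $[y]$ of the density of $\mathsf P$. Along refining partitions that generate the Borel sets, martingale convergence in $y$ and dominated convergence in $m$ give $\mathrm{TV}(\mathsf P,\mathsf P')\to0$. Fix a partition with $n\,\mathrm{TV}(\mathsf P,\mathsf P')\le\epsilon/2$.

Since $q_c\ll q_{c'}$, each coordinate $L(c')$ has a law dominated by $\nu$ under every $q_c$. The rounded profile $B=([L(c')])_{c'}$ therefore lies almost surely in the finite set $\mathcal B=\mathcal I^{\mathcal C}$.

Let $k^0(b\mid m)$ be the law of $B$ given $M=m$ under $\bar q$. The density of $(M,B)$ under $q_c$ can be written as
$$w_c(m,b)\,k^0(b\mid m)\,\bar p(m).$$
By mutual absolute continuity, we can choose versions with $0<w_c\le|\mathcal C|$ everywhere on $\{\bar p>0\}\times\mathcal B$. If $q$ has the form (2), we choose $w_c(m,b)=p_c(m)/\bar p(m)$.

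**Step 2: convex sets of kernels.** Put $\eta=\epsilon/n^2$. Partition $\{\bar p>0\}$ into countably many Borel cells $D_1,D_2,\ldots$ such that $\mathsf P(M\in D_i)\le\eta$ and all the $w_c$ are bounded away from zero on each $D_i\times\mathcal B$. Such cells are obtained by intersecting intervals of small probability with the level sets of $\lfloor1/\min_{c,b}w_c(m,b)\rfloor$. Cells of measure zero can be ignored.

Let $\mathcal K_i$ be the set of kernels $k$ from $D_i$ to $\mathcal B$ for which the finitely many integrals
$$\int_{D_i}w_c(m,b)\,k(b\mid m)\,\bar p(m)\,dm,\qquad\int_{D_i}\sum_bw_c\log\frac{w_c}{w_{c'}}\,k(b\mid m)\,\bar p(m)\,dm\tag{3}$$
have the same values as for $k^0$. The functions $w_c$ and $w_c\log(w_c/w_{c'})$ are bounded on the cell. Hence $\mathcal K_i$ is a nonempty, convex, weak\*-compact subset of $L^\infty(D_i,\bar p\,dm)^{\mathcal B}$.

Every extreme point of $\mathcal K_i$ is deterministic, by the argument of Lindenstrauss (1966). Indeed, if $k$ is not deterministic, there are $b\ne b'$, $s>0$ and a set $E$ of positive measure on which $k(b\mid m)$ and $k(b'\mid m)$ both exceed $s$. The space $L^\infty(E)$ is infinite-dimensional. So there is a nonzero $u$ supported on $E$, with $|u|\le s$, such that moving mass $u(m)$ from $b$ to $b'$ leaves all the integrals (3) unchanged. The kernels obtained from $u$ and from $-u$ both lie in $\mathcal K_i$, and $k$ is their midpoint.

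**Step 3: removing the randomness without losing power.** For $k=(k_i)_i\in\prod_i\mathcal K_i$, define an observed law $\mathsf Q_k$ as follows. Draw $C\sim g$, then $(M,B)$ with density $w_C(m,b)k(b\mid m)\bar p(m)$, and then $Y\sim\nu_{B(C)}$. We have $\mathsf Q_{k^0}=\mathsf P'$. By (3), every $\mathsf Q_k$ is a probability law with the same cell probabilities as $\mathsf P$.

Let $G$ be the event that $M_1,\dots,M_n$ lie in distinct cells. Its complement has probability at most $\binom n2\eta\le\epsilon/2$. Put $\Phi(k)=\mathsf E_{\mathsf Q_k}(\phi\,\mathbf 1_G)$, so that $\Phi(k^0)\ge\mathsf E_{\mathsf P}\phi-\epsilon$.

On $G$, at most one observation lies in $D_i$. With the other kernels fixed, $\Phi$ therefore has the form
$$\text{constant}+\int_{D_i}\sum_bh(m,b)\,k_i(b\mid m)\,\bar p(m)\,dm$$
for a bounded function $h$. It is thus affine and weak\*-continuous in $k_i$. Starting from $k^0$, Bauer's principle lets us replace $k_1,k_2,\ldots$ in turn by extreme points without decreasing $\Phi$.

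Changing the kernels on the cells after the $N$th changes $\Phi$ by at most $n\,\mathsf P(M\in\bigcup_{i>N}D_i)$, which tends to zero. The final kernel $k$ therefore satisfies
$$\mathsf E_{\mathsf Q_k}\phi\ge\Phi(k)\ge\Phi(k^0)\ge\mathsf E_{\mathsf P}\phi-\epsilon.$$
It is given almost everywhere by a Borel map $\beta:\mathbb R\to\mathcal B$, defined arbitrarily outside the cells.

**Step 4: the structural model.** Put $\tilde p_c(m)=w_c(m,\beta(m))\,\bar p(m)$ on $\{\bar p>0\}$, and zero elsewhere. These densities are positive on the same set, and they equal the $p_c$ when $q$ has the form (2).

Summing (3) over the cells gives two facts. First, the law of $\beta(M)$ under $\tilde p_c$ is the law of $B$ under $q_c$. Second, $\mathrm{KL}(\tilde p_c\,\|\,\tilde p_{c'})$ equals the divergence between the laws of $(M,B)$ under $q_c$ and $q_{c'}$. The second summation is legitimate because the negative part of a KL integrand is integrable. Claim 3 now follows from the data processing inequality.

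Define four independent errors:

- $U_A=A$ has its law under $\mathsf P$.
- $U_Z=(Z(a))_a$ has law $\pi$.
- $U_M=(M(c))_c$ is obtained by drawing $(L_c)_c\sim\Lambda$, rounding each $L_c$ to $B_c$, and drawing $M(c)$ from $\tilde p_c$ conditioned on $\beta(M)=B_c$.
- $U_Y=(V_I)_{I\in\mathcal I}$ has independent coordinates $V_I\sim\nu_I$.

Let $f_Z$ and $f_M$ select the appropriate coordinates of $U_Z$ and $U_M$, and set $Y(c,m)=V_{\beta(m)(c)}$. By the first fact above, $M(c)\sim\tilde p_c$. The observed law is therefore $\mathsf Q_k$, which satisfies A2 and claim 1.

Finally, $Y(c',M(c))=V_{[L_c(c')]}$ almost surely, and $y\mapsto V_{[y]}$ is nondecreasing because $V_I\in I$. A strict inequality between two nested counterfactuals of this SCM therefore implies the same strict inequality between the values (1) computed from $(L_c)_c$. This proves claim 2. ∎

**Lemma 3.** In either model of Theorem 2, the infimum defining $\underline\rho(\mathsf P)$ is attained. If $\mathsf Q^i\to\mathsf P$ weakly and all these laws are in the model, then $\liminf_i\underline\rho(\mathsf Q^i)\ge\underline\rho(\mathsf P)$.

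*Proof.* Let $(q^i,\pi^i,\Lambda^i)$ be admissible completions of $\mathsf Q^i$ whose costs converge to some $t$. It suffices to find an admissible completion of $\mathsf P$ with cost at most $t$. Attainment is the case $\mathsf Q^i=\mathsf P$.

Since $g>0$, the conditional laws given $C$ converge weakly. The space $\mathcal L$ is compact, so the completions are tight. Along a subsequence they converge weakly to a triple $(q,\pi,\Lambda)$. Marginals pass to the limit, so this triple is a completion of $\mathsf P$. The event that defines the cost is open, so the portmanteau theorem shows that its cost is at most $t$.

It remains to check admissibility. Under A3 it follows from the joint lower semicontinuity of KL under weak convergence (Dupuis and Ellis, 1997).

Under A4, write $q_c^i=p_c^iK^i$. By total boundedness, $p^i$ converges in $L^1$ along a further subsequence, and the limit must be $p$. Hence $p_cK^i\to q_c$ and $\bar pK^i\to\bar q$ weakly. Disintegrate $\bar q=\bar pK$. For bounded continuous functions $h(m,\ell)$ and $u(m)$,
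$$\int u\,h\,d(\bar pK^i)\to\int u\,h\,d(\bar pK).$$
All these measures have $M$-marginal $\bar p$, so the convergence extends by approximation to every $u\in L^1(\bar p\,dm)$. Taking $u=p_c/\bar p$ gives $q_c=p_cK$, which is (2). ∎
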